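# A Short Convergence Proof for the Hybrid Three-Term Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tian, Wang, Pang, Zhang and Meng proved that their hybrid three-term conjugate gradient algorithm, with a modified secant vector and Wolfe steps, satisfies $\liminf_k\|\nabla f(x_k)\|=0$ when the initial level set is bounded and the gradient is Lipschitz continuous near it. We give a short, self-contained proof. The secant modification cancels from the numerator of the search direction, so compactness replaces all the secant and coefficient estimates, and no Zoutendijk-type lemma is needed. The proof keeps the Wolfe steps, the bounded level set and a bounded non-negative Dai–Liao parameter, but needs only a continuous gradient. It also applies to the algorithm without the secant modification, which those authors treated only for uniformly convex functions. Their uniformly convex theorem follows as a consequence.

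**Keywords:** three-term conjugate gradient method; Wolfe line search; modified secant condition; global convergence; compactness

## 1. Introduction

This note concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ continuously differentiable. A conjugate gradient (CG) method for (1) starts at a point $x_0$ and iterates

$$x_{k+1}=x_k+\alpha_kd_k . \tag{2}$$

We write $g=\nabla f$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and use the Euclidean norm. The step sizes $\alpha_k>0$ will satisfy the standard Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\sigma_1\alpha_kg_k^Td_k, \tag{3}$$

$$g_{k+1}^Td_k\ge\sigma_2\,g_k^Td_k, \tag{4}$$

for fixed $0<\sigma_1<\sigma_2<1$.

The classical Hestenes–Stiefel (HS) [1] and Polak–Ribière–Polyak (PRP) [2,3] methods build $d_{k+1}$ from $g_{k+1}$ and $d_k$. Dai and Liao [4] extended the HS formula by a term with a parameter $t\ge0$. Zhang, Zhou and Li [5,6] added a third vector to the PRP and HS directions, which makes them descent directions for every step size. Babaie-Kafaki and Ghanbari [7] combined these two devices.

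Using a hybrid denominator due to Zhang [8], Tian et al. [9] proposed two further three-term algorithms. The first, HTTCG, uses $y_k$. The second, HTTCGSC, replaces $y_k$ by a modified secant vector $z_k$ of Li–Fukushima type [10]. Assuming a bounded level set, a Lipschitz gradient near it, Wolfe steps and a bounded parameter $t$, they proved the following:

- HTTCG satisfies $\lim_k\|g_k\|=0$ if $f$ is uniformly convex [9, Theorem 1].
- HTTCGSC satisfies $\liminf_k\|g_k\|=0$ without convexity [9, Theorem 2].

The second statement is their main theorem, and theirs is the only proof of it known to us. After the descent property, that proof has four stages:

1. A case distinction gives a lower bound for $z_k^Ts_k$.
2. Lipschitz continuity gives an upper bound for $\|z_k\|/\|s_k\|$.
3. The two coefficients of the direction are estimated separately, and the estimates are combined to bound $\|d_k\|$.
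4. Convergence is deduced from a Zoutendijk-type criterion, quoted without proof from Sugiki, Narushima and Yabe [11, Lemma 3.1].

The recent short analysis of Babaie-Kafaki, Khoshsimaye-Bargard and Mousavi [12, Theorem 3.4] treats a three-term method with a different denominator. It also assumes a Lipschitz gradient and ends by quoting that criterion.

Our proof drops stages 1 and 2. It replaces stage 3 by the observation that the numerator of the direction is bounded on the level set, and stage 4 by a direct passage to the limit in (4). Under the remaining hypotheses of [9], the same argument covers HTTCG as well as HTTCGSC, with neither convexity nor a Lipschitz gradient.

The ingredients have precedents. The cancellation that we use appears in Zhao [13, proof of Theorem 4.4], where it yields a conjugacy relation for another three-term direction. Bounding a denominator $\|g_k\|^2$ from below in a proof by contradiction is standard for PRP methods [5,14]. The limiting argument belongs to the classical theory of descent methods of Wolfe [15]; see also the gradient-related directions in [16, Section 1.2], and [17,18] for recent analyses of Wolfe steps without a Lipschitz gradient. Our contribution is to notice that these elementary facts suffice for the algorithms of [9], so that the secant analysis can be omitted.

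Section 2 rewrites the direction and states the algorithm. Section 3 proves the main theorem, Section 4 deduces the uniformly convex case, and Section 5 concludes.

## 2. Motivation and Algorithm

### 2.1. The Search Direction

Both algorithms of [9] take $d_0=-g_0$ and

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(z_k-t_ks_k)}{D_k}\,s_k-\frac{g_{k+1}^Ts_k}{D_k}\,z_k, \tag{5}$$

where $t_k\ge0$ and

$$z_k=y_k+\lambda_ks_k,\qquad D_k=\max\{z_k^Ts_k,\ \|g_k\|^2\}.$$

HTTCG is the choice $\lambda_k=0$. HTTCGSC is the choice

$$\lambda_k=C\|g_k\|^p+\max\Big\{0,\,-\frac{y_k^Ts_k}{\|s_k\|^2}\Big\},\qquad C,p>0. \tag{6}$$

We allow arbitrary real numbers $\lambda_k$.

When $z_k=y_k+\lambda_ks_k$ is substituted into the numerators of (5), the vector $\lambda_k(g_{k+1}^Ts_k)s_k$ occurs once with each sign. Therefore

$$d_{k+1}=-g_{k+1}+\frac{u_k}{D_k},\qquad u_k=(g_{k+1}^Ty_k)\,s_k-(g_{k+1}^Ts_k)(y_k+t_ks_k). \tag{7}$$

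Thus $\lambda_k$ survives only in $D_k$, and the only property of $D_k$ that we use is $D_k\ge\|g_k\|^2$.

### 2.2. Algorithm and Descent Property

**Algorithm 1** (HTTCG and HTTCGSC of [9] in a common form).

- **Step 0.** Given $x_0$, put $d_0=-g_0$ and $k=0$.
- **Step 1.** Terminate if $g_k=0$.
- **Step 2.** Find $\alpha_k>0$ such that the point $x_{k+1}$ in (2) satisfies (3) and (4).
- **Step 3.** Choose $\lambda_k\in\mathbb R$ and $t_k\ge0$, and form $d_{k+1}$ from (5).
- **Step 4.** Increase $k$ by one and return to Step 1.

**Lemma 1.** *The directions of Algorithm 1 satisfy*

$$g_k^Td_k\le-\|g_k\|^2. \tag{8}$$

**Proof.** Equality holds for $k=0$. For the later directions, use (7) and $g_{k+1}^Tu_k=-t_k(g_{k+1}^Ts_k)^2\le0$. $\square$

This is the descent property of [9, Lemmas 1 and 4].

## 3. Convergence for General Nonlinear Functions

We make one assumption on the objective.

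**Assumption 1.** *The function $f$ is continuously differentiable on $\mathbb R^n$, and the set $\mathbb T=\{x: f(x)\le f(x_0)\}$ is bounded.*

Since $\mathbb T$ is also closed, it is compact. Hence $f$ attains its global minimum in $\mathbb T$, and $g$ is bounded and uniformly continuous on $\mathbb T$.

**Remark 1.** Step 2 can always be carried out, because a continuously differentiable function that is bounded below admits a Wolfe step along every descent direction [19, Lemma 3.1]. If Algorithm 1 terminates, it has found a stationary point, so only infinite runs need attention.

**Theorem 1.** *Let Assumption 1 hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1 with $\{t_k\}$ bounded. Then*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{9}$$

**Proof.** Suppose that (9) fails. As no $g_k$ vanishes, there is $\eta>0$ with $\|g_k\|\ge\eta$ for all $k$. By (8), the Wolfe conditions (3) and (4) give

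$$f(x_k)-f(x_{k+1})\ge\sigma_1\eta^2\alpha_k,\qquad y_k^Td_k\ge(1-\sigma_2)\eta^2. \tag{10}$$

By the first inequality, the iterates stay in $\mathbb T$, the values $f(x_k)$ decrease to a finite limit, and $\alpha_k\to0$.

Since $\mathbb T$ is compact, the sequences $g_k$, $s_k$ and $y_k$ are bounded, and hence so is $u_k$. As $D_k\ge\|g_k\|^2\ge\eta^2$, formula (7) shows that $d_k$ is bounded.

It follows that $s_k=\alpha_kd_k\to0$, and so $y_k\to0$ by the uniform continuity of $g$ on $\mathbb T$. Then $y_k^Td_k\to0$, contradicting the second inequality in (10). $\square$

With the choice (6), Theorem 1 is [9, Theorem 2] with the Lipschitz assumption removed. With $\lambda_k=0$, it gives the same conclusion for HTTCG. In either case, a stopping test $\|g_k\|\le\varepsilon$ with $\varepsilon>0$ is met after finitely many iterations.

**Remark 2.** The experiments in [9] combine (6) with the rule $t_k=\max\{0.1,\ \|z_k\|^2/D_k\}$, which is not bounded in advance. Under Assumption 1 and with Wolfe steps, (9) holds for this rule too. Indeed, the first paragraph of the proof uses only $t_k\ge0$. By (10) we have $y_k^Ts_k>0$, so $z_k=y_k+C\|g_k\|^ps_k$, which is bounded. Since $D_k\ge\eta^2$, the sequence $t_k$ is bounded, and the rest of the proof applies unchanged.

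**Remark 3.** The proof depends on (5) being written with the step $s_k$, whose length is at most the diameter of $\mathbb T$. The three-term PRP direction of [5] has $d_k$ in that position, and Theorem 1 makes no claim about it.

## 4. Convergence for Uniformly Convex Functions

In [9], uniform convexity is used in the form

$$(g(x)-g(y))^T(x-y)\ge\mu\|x-y\|^2,\qquad \mu>0, \tag{11}$$

for $x,y$ in a neighborhood of $\mathbb T$. We need only its immediate consequence that $g$ has at most one zero in $\mathbb T$.

**Theorem 2.** *In addition to the hypotheses of Theorem 1, let $f$ have at most one stationary point in $\mathbb T$, as is the case under (11). Then $x_k$ converges to the unique global minimizer of $f$, and $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof.** A global minimizer $x^*$ exists. Every global minimizer is a stationary point in $\mathbb T$, so $x^*$ is the only one.

By (3) and (8), the values $f(x_k)$ decrease and the iterates lie in $\mathbb T$. Theorem 1 and compactness give a subsequence converging to a stationary point in $\mathbb T$, which must be $x^*$. By monotonicity, $f(x_k)\to f(x^*)$. Thus every cluster point of the bounded sequence $\{x_k\}$ is a global minimizer. Hence $x_k\to x^*$ and $g_k\to g(x^*)=0$. $\square$

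The case $\lambda_k=0$ contains [9, Theorem 1].

## 5. Conclusions

For a continuously differentiable objective with a bounded initial level set, Wolfe steps and bounded $t_k\ge0$, the convergence statement (9) rests on three features of the direction (7): $g_{k+1}^Tu_k\le0$, the numerator $u_k$ is bounded, and $D_k\ge\|g_k\|^2$. These yield both convergence theorems of [9] without secant estimates, a Lipschitz constant or an external convergence lemma. The modified secant vector may affect practical performance, which we have not studied, but these convergence results do not require it.
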